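# Discrepancy, Coresets, and the Optimality of Merge-and-Reduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merge-and-reduce turns an offline coreset construction of size $M=(c/\epsilon)^p$ into a streaming algorithm that stores $O(M\log^{p+1}(n/M))$ items. We prove that a general reduction needs every one of these logarithms. The matching lower bound holds for all deterministic algorithms that access the function class through $2^{o(M)}$ calls to oracles for low discrepancy signings, offline coresets, or optimization over queries. It allows unlimited auxiliary memory and covers both additive and relative error. In particular, the deterministic streaming bounds of Karnin and Liberty for class discrepancy $c/m$ and $c/\sqrt m$ are tight for such algorithms. Their randomized bounds are tight, for small failure probabilities, among algorithms that use signings alone. A second theorem lets the algorithm inspect its stored items freely and for unlimited time, and bounds its auxiliary memory instead. In that model merge-and-reduce is optimal up to one factor of $\log\log n$, once $M$ exceeds a fixed power of $\log n$.

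## 1 Introduction

A coreset replaces a large data set by a few weighted items. Given $x_1,\ldots,x_n$ and a function $f(x,q)\in[0,1]$, it must approximate $\sum_t f(x_t,q)$ within $\epsilon n$ for every query $q$. When the items arrive in a stream, the coreset has to be chosen while most of them are being discarded for good. This paper asks how much that costs.

The standard answer is merge-and-reduce. It goes back to Bentley and Saxe (1980) and was adapted to approximations and coresets by Matoušek (1995), Manku et al. (1998), Agarwal et al. (2004), and Har-Peled and Mazumdar (2004). It remains the default tool, for example in streaming attention (Chen et al., 2026). The method pays for the length of the stream twice. Errors accumulate over $\log n$ levels, so each level needs accuracy $\epsilon/\log n$. All levels must also be held in memory at once, which costs another $\log n$.

Karnin and Liberty (2019) express this in terms of class discrepancy. Discrepancy $c/m$ on sets of size $m$ gives offline coresets of size $O(c/\epsilon)$ and streaming coresets of size $O((c/\epsilon)\log^2(\epsilon n/c))$. Discrepancy $c/\sqrt m$ gives $O(c^2/\epsilon^2)$ offline, and streaming costs a cubed logarithm. With randomization, they replace $\log n$ by a double logarithm of the number of queries divided by the failure probability.

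There is good reason to hope for less. Quantiles have discrepancy $1/m$, and Greenwald and Khanna (2001) summarize them deterministically with a single logarithm. Karnin et al. (2016) obtain the corresponding saving for randomized quantile summaries. For clustering and linear algebra, randomized algorithms tailored to the problem remove much or all of the overhead (Braverman et al., 2016; Cohen-Addad et al., 2025; Wang et al., 2026).

Lower bounds have not excluded a general improvement. The closest is the $\Omega(\epsilon^{-1}\log(\epsilon n))$ bound of Cormode and Veselý (2020) for comparison-based quantile summaries, which improves on Hung and Ting (2010). Bentley and Saxe (1980) and Mehlhorn (1981) prove lower bounds for static-to-dynamic transformations, but these concern the running time of exact data structures. We know of no earlier lower bound that matches the space used by merge-and-reduce.

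We prove one. For every integer $p\ge1$, a general deterministic reduction must store $\Omega(M\log^{p+1}(n/M))$ items, unless its number of oracle calls is exponential in the offline size $M$. The algorithm may request signings or coresets of any items it holds. It may find the query that maximizes any objective on those items, and it may remember every answer. The statement is meaningful once $M$ exceeds a constant multiple of $\log(n/M)$, since merge-and-reduce itself then fits within the allowed number of calls.

We also consider algorithms that see everything the class does on their stored items, just as the Greenwald–Khanna algorithm sees the order of its stored items. For $p\in\{1,2\}$ and $M\ge\log^8(n/M)$, such an algorithm can gain at most a factor of $O(\log\log(n/M))$, even with $2^{\sqrt M}$ bits of auxiliary memory. Thus low discrepancy alone does not give the Greenwald–Khanna bound.

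Both proofs construct a query that has a large sum and vanishes on the final coreset. The query is assembled from $\log n$ time scales, each of which uses a constant fraction of the allowed discrepancy. The difficulty is to let the errors of these scales add up while their discrepancies do not. Our oracle model is in the spirit of Hazan and Koren (2016). The second proof uses a counting argument related to the lower bounds for missing item finding of Chakrabarti et al. (2022) and Stoeckl (2023). Using Ramsey theory to remove a restriction on how items are inspected is an idea of Yao (1981).

## 2 Class Discrepancy and Streaming Coresets

We name items by their arrival times $1,\ldots,n$. A query is identified with its vector of values $f\in[0,1]^n$, and a class $\mathcal F$ is a finite collection of queries. Logarithms are in base 2. The integer $p\ge1$ is fixed, and constants may depend on it.

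### 2.1 Class Discrepancy

A signing of $I\subseteq[n]$ is a vector $\sigma\in\{-1,1\}^I$. We write $\langle\sigma,f\rangle=\sum_{t\in I}\sigma_tf(t)$.

**Definition 1 (Balanced Class).** A signing of $I$ is *valid* if $|\langle\sigma,f\rangle|\le c|I|^{1-1/p}$ for all $f\in\mathcal F$. The class is *$(c,p)$-balanced* if every nonempty $I\subseteq[n]$ has a valid signing.

In the notation of Karnin and Liberty, this says that $D_r\le c\,r^{-1/p}$ on the subsets of the stream. Their two cases are $p=1$ and $p=2$. Throughout the paper,
$$M=(c/\epsilon)^p,\qquad \Lambda=\log(n/M),\qquad 0<\epsilon\le 1/10 .$$
Repeated halving gives offline coresets of size $O(M)$.

### 2.2 Streaming Coreset Algorithms

**Definition 2 (Streaming Coreset Algorithm).** Let $S_0=\emptyset$. At step $t$ the *available* items are $S_{t-1}\cup\{t\}$, and the algorithm keeps a subset $S_t$ of them. At the end it must output real weights $w$ with
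$$\Big|\sum_{t=1}^n f(t)-\sum_{t\in S_n}w_tf(t)\Big|\le\epsilon n\quad\text{for all }f\in\mathcal F.$$
Its *size* is $\max_t|S_t|$. It knows $n,\epsilon,c,p$ in advance.

We consider two ways for the algorithm to learn about the class.

**Definition 3 (Oracle Algorithm).** An oracle algorithm has unlimited auxiliary memory and computation. It accesses $\mathcal F$ through two kinds of calls.

- A *signing call* names a set of available items and receives a valid signing of that set.
- A *search call* names an arbitrary real objective that depends on a query's values on the available items. It receives a maximizer $f\in\mathcal F$, given as a complete vector in $[0,1]^n$.

The algorithm must be correct for all legal answers.

Search calls include empirical risk minimization and finding the query on which two weightings differ most. Corollary 14 adds calls to an offline coreset routine.

**Definition 4 (View Algorithm).** Suppose the class is given as a list. Its *view* on a set $I$ is the list of distinct restrictions $f|_I$, in order of first appearance. A view algorithm keeps $b$ auxiliary bits between steps. Its choice of $S_t$ and of the new bits is an arbitrary function of $t$, $S_{t-1}$, the old bits, and the view on the available items.

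For threshold queries, the view determines the order of the available items. Comparison-based summaries are therefore view algorithms.

The following is the merge-and-reduce bound, in the form given by Karnin and Liberty. We recall the argument to record the resources it uses.

**Fact 5.** For $\Lambda\ge1$, there is a deterministic algorithm of size $s=O(M\Lambda^{p+1})$ for all $(c,p)$-balanced classes. It can be run as an oracle algorithm with $O(n/M)$ signing calls, or as a view algorithm with $O(s\log n)$ auxiliary bits.

*Proof.* Keep a buffer of capacity $m\ge M$ for each weight $2^h$. When a buffer fills, sign it, pass the smaller sign class to the next buffer with doubled weight, and discard the rest. There are at most $n/(2^hm)$ such operations at weight $2^h$, each with error at most $2^hcm^{1-1/p}$. There are $O(\Lambda)$ buffers, so the total error is $O(\Lambda ncm^{-1/p})$. Take $m=\Theta(M\Lambda^p)$. ∎

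### 2.3 Lower Bounds

In the statements below, $\kappa>0$ is a small constant and $K$ is a large one. Both depend only on $p$.

**Theorem 6.** Let $M,\Lambda\ge K$. A deterministic oracle algorithm that is correct for all $(c,p)$-balanced classes and makes at most $2^{\kappa M}$ calls has size at least $\kappa M\Lambda^{p+1}$.

**Theorem 7.** Let $\Lambda_\delta=\log\big(\min\{n,\log(1/\delta)\}/M\big)$, and let $M,\Lambda_\delta\ge K$. Suppose a randomized oracle algorithm makes at most $2^{\kappa M}$ signing calls and no search calls. If it fails with probability at most $\delta$ on every $(c,p)$-balanced class of two queries, then its size is at least $\kappa M\Lambda_\delta^{p+1}$.

For $M^2\le\log(1/\delta)\le n$, this is $\Omega(M(\log\log(1/\delta))^{p+1})$. It matches the dependence on $\delta$ in both randomized theorems of Karnin and Liberty, whose algorithms use only signing calls.

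**Theorem 8.** Let $p\in\{1,2\}$, $\Lambda\ge K$ and $M\ge\Lambda^8$. A deterministic view algorithm that is correct for all $(c,p)$-balanced classes and has $b\le2^{\sqrt M}$ auxiliary bits has size at least $\kappa M\Lambda^{p+1}/\log\Lambda$.

The last theorem has a consequence in which the function $f(x,q)=x_q$ is fixed and no oracle appears.

**Corollary 9.** For the parameters of Theorem 8 there is a dimension $d$ with the following property. Consider a deterministic algorithm that reads $x_1,\ldots,x_n\in[0,1]^d$, keeps at most $s$ of these vectors and $b$ further bits between steps, and performs arbitrary computations on them. Suppose that whenever the $d$ coordinates form a $(c,p)$-balanced class, it outputs weights on its stored vectors with $\|\sum_tx_t-\sum_tw_tx_t\|_\infty\le\epsilon n$. Then $s\ge\kappa M\Lambda^{p+1}/\log\Lambda$.

The dimension comes from a Ramsey theorem and is enormous. Theorems 6 and 7 are proved in Section 3. Theorem 8 and Corollary 9 are proved in Appendix A.

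In all proofs we assume that the algorithm respects its resource bounds on illegal inputs as well. This loses nothing, since an algorithm about to exceed a bound can discard everything and stop making calls.

## 3 Class Discrepancy of Dyadic Functions

Let $N$ be the largest power of two that is at most $n$. Fix an integer $H$ and a power of two $m$ such that
$$m\ge\max\{2,H^p\},\qquad m2^H\le N. \tag{1}$$

A *block* is a dyadic subinterval of $[N]$ of depth $0,\ldots,H-1$, where $[N]$ has depth $0$. Each block is divided into $m$ equal intervals called its *cells*. A *pattern* on a block is a function $[n]\to\{0,1\}$ that is constant on each of its cells and zero outside the block. A *chain* consists of the $H$ blocks containing a given point of $[N]$. A *chain function* is a sum of patterns, one on each block of a chain. Patterns may be zero. There are at most $4^m$ patterns and at most $4^{mH}$ chain functions.

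Our functions take values in $[0,H]$. They become queries after multiplication by $\gamma=10\epsilon/H$. Define
$$\tau(r)=m^{1/p}r^{1-1/p}.$$
For $r\ge1$ we have $\tau(r)\ge H$ and $\tau(r)\ge\min\{m,r\}$. When a signing is under discussion, $\tau$ stands for $\tau(r)$, where $r$ is the number of signed items.

Given $I=\{t_1<\cdots<t_r\}$, form the pairs $(t_1,t_2),(t_3,t_4),\ldots$. If $r$ is odd, pair $t_r$ with a dummy item $n+1$ on which all functions vanish. For a pair $e=(t,t')$ let $\Delta_eh=h(t)-h(t')$. Different pairs span disjoint intervals. Hence a pattern $u$ with $j$ nonzero cells satisfies
$$\sum_e|\Delta_eu|\le\min\{2j,\,m+1,\,r\}. \tag{2}$$

**Fact 10.** If $h$ is a sum of $l$ patterns on distinct blocks of a chain, then $\sum_e(\Delta_eh)^2\le5ml$.

*Proof.* Let $u_A,u_B$ be patterns on blocks $A\supseteq B$ whose depths differ by $i\ge0$. Suppose $\Delta_eu_A$ and $\Delta_eu_B$ are both nonzero. Then $e$ has a member in $B$. At most two pairs have exactly one member in $B$. If both members are in $B$, they are separated by a boundary between cells of $A$, and fewer than $m2^{-i}$ such boundaries lie inside $B$. Thus $\sum_e|\Delta_eu_A\,\Delta_eu_B|\le2+m2^{-i}$. Summing over ordered pairs of blocks gives $2l^2+3ml\le5ml$. ∎

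**Lemma 11.** Let $g:[n]\to[0,H]$ be arbitrary and let $I$ have $r\ge1$ items. There is a random signing $\sigma$ of $I$ with the following properties.

(a) Always $|\sum_t\sigma_t|\le1$ and $|\langle\sigma,g\rangle|\le H$. Also $|\langle\sigma,h\rangle|\le\sum_e|\Delta_eh|$ for every function $h$. In particular, $|\langle\sigma,u\rangle|\le2\tau$ for every pattern $u$.

(b) If $h$ is a sum of $l$ patterns on distinct blocks of a chain and $0<\theta\le1$, then
$$\Pr\big[|\langle\sigma,h\rangle|>\theta\tau\big]\le2\exp\Big(-\frac{\theta^{p+1}m}{20\,l^p}\Big).$$

*Proof.* To give a pair the sign $\zeta$ means to give its first member $\zeta$ and its second member $-\zeta$. Choose $\omega_e\in\{-1,1\}$ with $\omega_e\Delta_eg\ge0$. Sort the pairs by decreasing $\omega_e\Delta_eg$ and group them two at a time, possibly leaving the last one alone. For each group $(e,e')$ draw an independent uniform sign $\xi$, and give its pairs the signs $\xi\omega_e$ and $-\xi\omega_{e'}$. Then
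$$\langle\sigma,h\rangle=\sum_{(e,e')}\xi_{(e,e')}\,(\omega_e\Delta_eh-\omega_{e'}\Delta_{e'}h),$$
where a missing pair contributes zero. For $h=g$, the absolute values of the terms add up to an alternating sum of a decreasing sequence in $[0,H]$. This is at most $H$. The rest of (a) follows from the construction and (2).

The squares of the coefficients of the signs $\xi$ sum to some $V\le2\sum_e(\Delta_eh)^2$. By Hoeffding's inequality, the probability in (b) is at most $2\exp(-\theta^2\tau^2/(2V))$. For $p=1$ we have $\tau=m$, and Fact 10 gives $V\le10ml$, as needed.

For $p\ge2$ use $V\le2l^2r$. Since $|\langle\sigma,h\rangle|\le lr$, the event is impossible unless $r^{1/p}>\theta m^{1/p}/l$. In that case
$$\frac{\theta^2\tau^2}{2V}\ge\frac{\theta^2m^{2/p}r^{1-2/p}}{4l^2}\ge\frac{\theta^pm}{4l^p}.$$
This proves (b). ∎

### 3.1 A Query That the Coreset Misses

Fix a run $S_1,\ldots,S_n$ of any streaming coreset algorithm. For a block $D$ whose last item is $t$, let $u_D$ be the pattern that equals $1$ exactly on the cells of $D$ containing no item of $S_t$. These are the cells that the algorithm has abandoned by the end of $D$.

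Suppose some blocks are declared *live* and the others *dead*. Define
$$g=\sum_{D\text{ live}}u_D,\qquad G_A=\sum_{D\supseteq A,\ D\text{ live}}u_D,\qquad G_t=\sum_{D\ni t,\ D\text{ live}}u_D,$$
where $A$ is a block and $t\in[n]$. Both $G_A$ and $G_t$ are chain functions.

**Lemma 12.** The function $g$ vanishes on $S_n$, and it agrees with $G_t$ on the items available at step $t$. If the run has size $s\le mH/16$ and at most $1/8$ of the blocks of each depth are dead, then $\sum_t\gamma g(t)>\frac54\epsilon n$.

*Proof.* The pattern $u_D$ vanishes on every item that is kept past the end of $D$, and on every item that arrives before $D$ begins or after it ends. This gives the first sentence.

Let $a_D$ be the number of items from the first half of $D$ that are still kept at the end of $D$. Each such item $x$ belongs to $S_t$ for all $t$ in the second half of $D$. For given $x<t$, at most one block has $x$ in its first half and $t$ in its second half. Therefore
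$$\sum_Da_D\frac{|D|}2\le\sum_{t\le N}|S_t|\le sN.$$
Counting only the cells in the first half of $D$, we have $\sum_tu_D(t)\ge|D|/2-a_D|D|/m$. Summing over live blocks gives
$$\sum_tg(t)\ge\frac7{16}HN-\frac{2sN}m\ge\frac{HN}4>\frac{Hn}8.$$
Multiplying by $\gamma$ completes the proof. ∎

Under these hypotheses, no choice of weights is correct for $\gamma g$. It remains to choose the live blocks so that $\gamma g$ belongs to a balanced class on which the algorithm has this very run. Making all blocks live would be too costly: for $p=1$, each of the $H$ blocks in a chain could contribute order $m$ to the discrepancy of one signing.

### 3.2 Oracle Algorithms

We will answer signing calls at random. The algorithm controls the patterns $u_D$, so it can make them correlate with our answers. However, no pattern correlates with many answers. A block has $2^j$ descendants $j$ levels below it, and its pattern has correlation above $\tau/j^2$ with only $j^{O(1)}$ answers. We can afford to kill every descendant in which such an answer is given.

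**Parameters.** Choose a constant $j_0\ge2$ with $\sum_{j\ge j_0}80j^{2p+2}2^{-j}\le1/16$, and put $C=2j_0+2$. Let $H=\lfloor\Lambda/2\rfloor$, and let $m$ be the largest power of two with $C\gamma m^{1/p}\le c$. Then
$$\tfrac12M\Big(\frac H{10C}\Big)^p<m\le M\Big(\frac H{10C}\Big)^p.$$
Let $T\le2^{\kappa M}$ bound the number of calls, and put
$$\beta=\frac m{20H^p},\qquad L=\lceil\log(1280H^{p+1})\rceil.$$
For large $K$ we have $m2^H\le M2^{2H-1}\le n/2$, and (1) holds. For large $K$ and small $\kappa$ we also have
$$(2T)^2\le e^\beta,\qquad j_0\le L,\qquad L^{2p+2}\le H^p. \tag{3}$$

**The answers.** We may assume that no call is repeated. Answer each signing call by an independent sample from Lemma 11, applied with the zero function in place of $g$. Call a chain function $h$ *feasible* if $|\langle\sigma,h\rangle|\le C\tau$ for every signing $\sigma$ returned so far. Zero is always feasible. Answer each search call by a query $\gamma h$ that maximizes the objective among feasible $h$.

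**Lemma 13.** With probability at least $1/4$, all of the following hold.

(i) For every $j_0\le j<L$ and every pattern $u$, fewer than $80j^{2p+2}$ of the returned signings have $|\langle\sigma,u\rangle|>\tau/j^2$.

(ii) For every chain function $h$, fewer than $80H^{p+1}$ of the returned signings have $|\langle\sigma,h\rangle|>\tau$.

(iii) Every function returned by a search call stays feasible until the end.

*Proof.* Suppose that each signing has some property with probability at most $2e^{-\beta'}$ given the past, where $\beta'\ge\beta$. By (3), the probability that at least $J$ signings have the property is at most
$$(2Te^{-\beta'})^J\le e^{-J\beta'/2}.$$

For (i), fix $j$ and $u$. Lemma 11(b) gives $\beta'=m/(20j^{2p+2})$, which is at least $\beta$ by (3). With $J=80j^{2p+2}$, the probability is at most $e^{-2m}$. For (ii), fix $h$ and take $\beta'=\beta$ and $J=80H^{p+1}$. The probability is at most $e^{-2mH}$. A union bound over all $j$, $u$ and $h$ shows that (i) or (ii) fails with probability at most $L(4/e^2)^m\le1/4$.

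For (iii), there are at most $T^2$ pairs consisting of a search answer and a later signing. Each pair violates feasibility with probability at most $2e^{-\beta}$. The total is at most $1/2$ by (3). ∎

**Proof of Theorem 6.** Suppose the algorithm has size at most $mH/16$. Fix a run that satisfies Lemma 13, and take its patterns $u_D$. Decide which blocks are live from the root downward. A block $D$ is live if every signing $\sigma$ returned at a step $t\in D$ satisfies
$$\Big|\Big\langle\sigma,\sum_{A\supsetneq D,\ A\text{ live}}u_A\Big\rangle\Big|\le2j_0\tau. \tag{4}$$
The root is live. A dead block may have live descendants.

*Few blocks are dead.* Let $A_j$ be the ancestor $j$ levels above $D$, and omit terms for ancestors that do not exist. Suppose a signing satisfies $|\langle\sigma,u_{A_j}\rangle|\le\tau/j^2$ for $j_0\le j<L$, and also $|\langle\sigma,G_{A_L}\rangle|\le\tau$. Applying Lemma 11(a) to the nearest $j_0-1$ ancestors, the left side of (4) is at most
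$$2(j_0-1)\tau+\sum_{j\ge j_0}\frac\tau{j^2}+\tau\le2j_0\tau.$$
So during every dead block, some returned signing violates one of these conditions for some ancestor $A_j$ with $j_0\le j\le L$. A block has $2^j$ descendants $j$ levels below it, and each signing is returned during at most one of them. By Lemma 13, the fraction of dead blocks at any depth is at most
$$\sum_{j\ge j_0}80j^{2p+2}2^{-j}+80H^{p+1}2^{-L}\le\frac18.$$

*The signings are valid for $\gamma g$.* Let $\sigma$ be returned during a block $A$, and let $D$ be the smallest live block containing $A$. Then $G_A$ equals $u_D$ plus the sum in (4). Hence
$$|\langle\sigma,G_A\rangle|\le(2j_0+2)\tau=C\tau. \tag{5}$$
If $\sigma$ is returned at step $t\le N$, take $A$ to be the smallest block containing $t$. Lemma 12 gives $|\langle\sigma,g\rangle|=|\langle\sigma,G_t\rangle|\le C\tau$. For $t>N$ we have $G_t=0$. Finally, $\gamma C\tau(r)\le cr^{1-1/p}$ by the choice of $m$.

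Let $\mathcal F$ consist of $0$, $\gamma g$, and all answers to search calls. By what was just shown and Lemma 13(iii), every returned signing is valid for $\mathcal F$.

*The search answers are legal.* Consider a search call at step $t$. All members of $\mathcal F$ other than $\gamma g$ come from functions that are feasible at the end, and hence at this call. The objective takes the same value on $\gamma g$ and $\gamma G_t$, so it suffices to show that $G_t$ is feasible at this call. This is clear for $t>N$.

For $t\le N$, let $\sigma$ be returned at a step $t'\le t$, and let $A$ be the smallest block containing both $t'$ and $t$. A block that contains $t$ but not $t'$ begins after $t'$. Thus $\langle\sigma,G_t\rangle=\langle\sigma,G_A\rangle$, and (5) applies.

*The class is balanced.* Let $I\subseteq[n]$ be any nonempty set, and apply Lemma 11 with our function $g$. The signing satisfies $|\langle\sigma,g\rangle|\le H\le\tau$. With probability at least $1-2Te^{-\beta}>0$, it also satisfies $|\langle\sigma,h\rangle|\le\tau$ for all search answers $\gamma h$. Such a signing is valid.

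The run is therefore a legal run on a $(c,p)$-balanced class. By Lemma 12, its output is wrong on $\gamma g$. A correct algorithm must have size greater than $mH/16=\Omega(M\Lambda^{p+1})$. ∎

**Proof of Theorem 7.** Use the same construction with $H=\lfloor\Lambda_\delta/2\rfloor$, and suppose the size is at most $mH/16$. Now $m2^H\le\frac12\min\{n,\log(1/\delta)\}$. Since there are fewer than $2^H$ blocks, there are at most $2^{m2^H}\le\delta^{-1/2}$ possibilities for $g$. Hence there is a fixed $g^*$ such that, with probability at least $\sqrt\delta/4>\delta$, Lemma 13 holds and $g=g^*$. The probability is over the algorithm's coins and the signings.

Fix the class $\{0,\gamma g^*\}$, which is balanced. Draw the random signing of every subset in advance, and replace each invalid one by a valid one. On the event above, the algorithm never encounters a replaced signing, so its run is unchanged and it fails. By averaging, it fails with probability greater than $\delta$ for some fixed table of valid signings. ∎

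Merge-and-reduce is usually described in terms of an offline coreset routine, often with relative error. The lower bound covers that setting too.

**Corollary 14.** Let $c\ge1$. Allow an oracle algorithm to call a routine that takes nonnegative weights $w$ on the available items and an integer $k\ge1$. The routine returns nonnegative weights on at most $k$ of these items, with error $O(ck^{-1/p})\|w\|_1$ on every query. Theorem 6 remains true if the bound on the number of calls is divided by $\lceil\log n\rceil$.

The same lower bound holds for classes with values in $[1,2]$, when the routine has relative error $O(ck^{-1/p})$ and the algorithm must achieve relative error $\epsilon/2$ using the routine and search calls.

*Proof.* We implement the routine with $J=\lceil\log n\rceil$ signing calls, using the rounding method of Lovász et al. (1986). Scale $w$ so that $\|w\|_1=k$, and round each weight down to a multiple of $2^{-J}$. This removes total weight at most $1$.

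For $j=J,\ldots,1$, sign the items whose weights are odd multiples of $2^{-j}$. There are at most $k2^j$ of them. Negate the signing if its sum is positive, and add $2^{-j}\sigma$ to the weights. The error of this step is at most $ck^{1-1/p}2^{-j/p}$. The final weights are nonnegative integers of sum at most $k$, and the total error is $O(ck^{1-1/p})$. Undoing the scaling proves the first claim.

For the second claim, add $1$ to every query of the hard class. Our signings satisfy $|\sum_t\sigma_t|\le1$, so the rounding changes the total weight by at most $2$. Every query has weighted sum at least $k$, so the routine has the stated relative error. The algorithm's output gives the same estimate for $1$ and $1+\gamma g$. Their true sums are $n$ and more than $(1+\frac54\epsilon)n$, and no number is within relative error $\epsilon/2$ of both. ∎

**Note.** Our bounds concern algorithms that work for every balanced input. A particular class may admit better algorithms, as quantiles do. We have not shown that the bounds hold for one fixed function whose discrepancy is small on its entire domain. We also leave open whether the factor $\log\Lambda$ in Theorem 8 can be removed.

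## References

- P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 2004.
- J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.
- V. Braverman, D. Feldman, H. Lang, A. Statman, and S. Zhou. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889, 2016.
- A. Chakrabarti, P. Ghosh, and M. Stoeckl. Adversarially robust coloring for graph streams. *ITCS*, 2022.
- J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
- V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.
- G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. *PODS*, 2020.
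- R. L. Graham and B. L. Rothschild. Ramsey's theorem for $n$-parameter sets. *Trans. Amer. Math. Soc.*, 1971.
- M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. *SIGMOD*, 2001.
- S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. *STOC*, 2004.
- E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- R. Y. S. Hung and H. F. Ting. An $\Omega(\frac1\epsilon\log\frac1\epsilon)$ space lower bound for finding $\epsilon$-approximate quantiles in a data stream. *FAW*, 2010.
- Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. *FOCS*, 2016.
- Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
- L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
- G. S. Manku, S. Rajagopalan, and B. G. Lindsay. Approximate medians and other quantiles in one pass and with limited memory. *SIGMOD*, 1998.
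- J. Matoušek. Approximations and optimal geometric divide-and-conquer. *J. Comput. System Sci.*, 1995.
- K. Mehlhorn. Lower bounds on the efficiency of transforming static data structures into dynamic structures. *Math. Systems Theory*, 1981.
- M. Stoeckl. Streaming algorithms for the missing item finding problem. *SODA*, 2023.
- L. Wang, D. P. Woodruff, S. Xie, and S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.
- A. C. Yao. Should tables be sorted? *J. ACM*, 1981.

## Appendix A Proofs for Section 2.3, Bounded Auxiliary Memory

A view algorithm sees the restriction of $g$ at every step, so that restriction must be hidden among decoys. Too many decoys would raise the discrepancy. We therefore use lists of decoys that are short compared with the number of patterns, long compared with the algorithm's memory, and replaced often. The algorithm can avoid any list that it sees. We show that it cannot remember enough to avoid more than a small fraction of them.

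**Parameters.** We may assume $b\ge1$. Let $H=\lfloor\Lambda/2\rfloor$. Choose powers of two $P\in[16H^4,32H^4)$ and $R\in[32H^6,64H^6)$, and put $\lambda=\log(PR)=\Theta(\log H)$. Let $m$ be the largest power of two with $7\gamma(\lambda m)^{1/p}\le c$. Then $m=\Theta(MH^p/\lambda)$. For large $K$, condition (1) holds and $m\ge M\ge H^8$. Put
$$k=\lfloor m/H^2\rfloor,\qquad\eta=2^{-m/H^4},\qquad\Gamma=\lceil8\cdot4^Pn^2b/\eta\rceil.$$
Each of $P$, $\log n$ and $\log b$ is $O(\sqrt m)$, and $\sqrt m\le m/H^4$. Therefore
$$\log\Gamma=O(m/H^4). \tag{6}$$
Fix a view algorithm of size at most $mH/16$.

**The class.** A *gate* is a block whose depth is a positive multiple of $\lambda$. Its *owner* is the block $\lambda$ levels above it. A *prefix* for a block $A$ is a tuple of patterns, one on $A$ and one on each ancestor of $A$. A block has at most $2^{mH}$ prefixes. Each gate $B$ of depth $i$ will receive a *list* $Q_B$, which is a set of at most $\Gamma^{H-i}$ prefixes for its owner.

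Consider a chain together with a tuple $(u_0,\ldots,u_{H-1})$ of patterns on it, indexed by depth. The tuple *passes* the gate $B$ of depth $i$ on the chain if at least one of the following holds:

1. $(u_0,\ldots,u_{i-\lambda})\in Q_B$.
2. Each of $u_i,\ldots,u_{H-1}$ has at most $k$ nonzero cells.

The tuple is *admissible* if it passes every gate on its chain. Fix an order on all tuples in which those with fewer nonzero cells in total come first. Let $\mathcal F_0$ list the queries $\gamma\sum_iu_i$ of the admissible tuples in this order.

**Lemma 15.** For any lists and any $g:[n]\to[0,H]$, the class $\mathcal F_0\cup\{\gamma g\}$ is $(c,p)$-balanced.

*Proof.* Fix a set of $r$ items. By (6), all lists together contain at most $(2\Gamma)^H=\exp(O(m/H^3))$ prefixes, and each prefix sums to a chain function. In Lemma 11(b) with $\theta=1$ and $l=H$, the failure probability is at most $2\exp(-m/(20H^2))$. So for large $H$, some signing satisfies Lemma 11(a) and has $|\langle\sigma,h\rangle|\le\tau$ for the sum $h$ of every listed prefix. It also has $|\langle\sigma,g\rangle|\le H\le\tau$.

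Take an admissible tuple and the deepest gate at which it satisfies condition 1, if there is one. At the next gate, if there is one, it satisfies condition 2. The tuple therefore splits into three possibly empty parts: a listed prefix, at most $2\lambda$ arbitrary patterns, and patterns with at most $k$ nonzero cells each.

The first part contributes at most $\tau$. For $p=1$, the second contributes at most $2\lambda(m+1)$ by (2). For $p=2$, it contributes at most $\sqrt{10m\lambda r}$ by Fact 10 and Cauchy–Schwarz. Both bounds are at most $4\lambda^{1/p}\tau$. By (2), the third part contributes at most $H\min\{2k,r\}\le2\tau$. The total is at most $7\lambda^{1/p}\tau$, so the signing is valid by the choice of $m$. ∎

A set of items *exposes* a gate if it contains more than $k$ items of that gate. A stored set $S_t$ exposes fewer than $H^3$ gates of any one depth.

**Lemma 16.** The view of $\mathcal F_0$ on a set $I$ depends only on the lists of the gates that $I$ exposes.

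*Proof.* Consider all tuples that pass the exposed gates on their chains. This collection contains the admissible tuples and depends only on the exposed lists. It suffices to show that its first member with any given restriction to $I$ is admissible.

Take such a member. If all gates on its chain are exposed, we are done. Otherwise let $i$ be the smallest depth of an unexposed gate on the chain. All deeper gates on the chain are unexposed too. In $u_i,\ldots,u_{H-1}$, set to zero every cell that misses $I$. The restriction to $I$ is unchanged, and the exposed gates are still passed. Condition 2 now holds at all remaining gates, so the new tuple is admissible. If any cell had changed, the new tuple would come earlier in the order. Hence it is the original tuple. ∎

The *configuration* after step $t$ consists of $S_t$, the auxiliary bits, and the lists of the gates exposed by $S_t$. A gate that has ended can only lose stored items. By Lemma 16, the rest of the run on $\mathcal F_0$ is determined by the configuration and the lists of the gates that have not yet ended.

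Let $A$ be a gate or the root. An *environment* for $A$ consists of a configuration just before $A$ and the lists of the gates containing $A$, including $A$ itself if it is a gate. A *filling* of $A$ assigns lists to all gates strictly inside $A$. An environment and a filling determine the run through $A$. In particular, they determine the configuration at its end and the patterns $u_D$ of Section 3.1 for all $D\subseteq A$.

Now let $U$ be a prefix for $A$. Assign patterns to $A$ and its ancestors according to $U$, and assign $u_D$ to each block $D\subsetneq A$. A gate strictly inside $A$ is *open* if its list contains the resulting prefix of its owner, and *closed* otherwise. The filling is *good for $U$* if, for each owner $A'\subseteq A$, at most a $1/(8H)$ fraction of the gates owned by $A'$ are closed.

The next lemma lets us fix the outcome of the run first and choose the prefix afterward.

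**Lemma 17.** For every gate or root $A$ and every environment for it, there is a configuration $X$ with the following property. For every prefix $U$ for $A$, some filling is good for $U$ and ends in $X$.

*Proof.* We use induction from the deepest gates upward. If $A$ strictly contains no gates, there is only one filling and the claim is immediate. Otherwise $A$ owns $PR$ gates, all of some depth $i$. For each of them and each environment, fix a configuration given by the induction hypothesis. Any choice of lists for these gates then determines a sequence of configurations at their ends. We refer to these as the configurations to which the lists *lead*.

Divide the gates into $R$ consecutive *phases* of $P$ gates each. Fix a phase and the configuration at its start. A configuration $Y$ *covers* $U$ if some choice of the $P$ lists leads to $Y$ at the end of the phase and puts $U$ in all but at most $H^3$ of these lists.

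*Claim.* For every probability distribution $\nu$ on the prefixes for $A$, some $Y$ covers a set of $\nu$-measure at least $1-\eta$.

To prove the claim, let $\ell=\Gamma^{H-i-1}$, which bounds the size of every deeper list. Put $a=\lceil(P+4n^2b\ell)/\eta\rceil$. For every $Z\subseteq[P]$ with $|Z|\le H^3$, draw a batch of $a$ independent samples from $\nu$, with all batches independent. Put the batch of $Z$ into the list of the $j$th gate for every $j\notin Z$. Each list has at most $2^Pa\le\Gamma\ell$ entries, as required.

The configuration at the end of the phase exposes some set $Z$ of the $P$ gates, where $|Z|\le H^3$. It is determined by $Z$, the lists of the gates in $Z$, and a *remainder*. The remainder consists of the stored set, the auxiliary bits, and the lists of the deeper exposed gates inside the phase. Indeed, any other exposed list is fixed by the environment or the starting configuration. There are fewer than $2^H$ gates, so the number of possible remainders is at most
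$$2^{n}\cdot2^{b}\cdot\big(2^{2mH\ell}\big)^{2^H}\le2^{4n^2b\ell}.$$

Suppose the claim is false, and fix $Z$ and a remainder. Together with the random lists of the gates in $Z$, they describe at most one configuration. Those lists are independent of the batch of $Z$. Hence the described configuration covers the whole batch with probability at most $(1-\eta)^a$. The probability that this happens for some $Z$ and some remainder is at most
$$2^{P+4n^2b\ell}e^{-\eta a}<1.$$
Yet it always happens for the configuration to which the random lists lead, because those lists contain the batch of $Z$ at every gate outside $Z$. This contradiction proves the claim.

We now choose the configurations $Y_1,\ldots,Y_R$ at the ends of the phases, in order, by multiplicative weights. A prefix has weight $\eta^{-j}$ if it was left uncovered in $j$ of the earlier phases. In each phase, apply the claim with $\nu$ proportional to the current weights. The total weight starts at no more than $2^{mH}$ and at most doubles in each phase. Since $R\le mH$, every prefix is left uncovered in at most
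$$\frac{mH+R}{\log(1/\eta)}\le2H^5$$
phases. Set $X=Y_R$.

Given $U$, choose lists in each phase $j$ that lead to $Y_j$. Whenever $Y_j$ covers $U$, choose lists that show this. The fraction of closed gates among those owned by $A$ is then at most
$$\frac{H^3}P+\frac{2H^5}R\le\frac1{8H}.$$

These lists fix the configurations at the ends of all $PR$ gates. They therefore fix $u_D$ for every block $D\subsetneq A$ of depth at most $i$, since each such block ends where one of these gates ends. Together with $U$, this gives a prefix for each of the gates. By induction, each gate has a filling that is good for its prefix and ends in its prescribed configuration. Combining these fillings with the chosen lists gives the required filling of $A$. ∎

**Proof of Theorem 8.** Apply Lemma 17 to the root, with the initial configuration as its environment. The configuration $X$ determines the pattern $u_{[N]}$. Take a filling that is good for this prefix and ends in $X$. This fixes $\mathcal F_0$ and the run on it.

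Declare a block live if every gate containing it, possibly including the block itself, is open. There are fewer than $H$ depths of gates, and at each of them at most a $1/(8H)$ fraction of the gates are closed. So at most $1/8$ of the blocks of any depth are dead.

Every $G_t$ is the sum of an admissible tuple, namely the live patterns on the chain of $t$ followed by zeros. Condition 1 holds at the gates above the first closed gate. From the first closed gate onward all patterns are zero, so condition 2 holds.

Append $\gamma g$ to the end of $\mathcal F_0$. By Lemma 12, its restriction to the available items is already in the view at every step. No view changes, so the run does not change. The enlarged class is balanced by Lemma 15, and the output is wrong on $\gamma g$ by Lemma 12. A correct algorithm must therefore have size greater than $mH/16=\Omega(M\Lambda^{p+1}/\log\Lambda)$. ∎

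**Proof of Corollary 9.** We use the dual Ramsey theorem of Graham and Rothschild (1971): for all positive integers $a\le W$ and $\chi$ there is a $d$ such that, whenever the partitions of $[d]$ into $a$ parts are colored with $\chi$ colors, some partition into $W$ parts has all of its coarsenings into $a$ parts colored alike. Applying the theorem successively for each $a\le W$ gives a $d$ for which one partition works for all these values of $a$ at once, with a color that may depend on $a$.

The proof of Theorem 8 uses only classes listing at most $W=4^{mH}+1$ queries, with values in $\{0,\gamma,\ldots,H\gamma\}$. Pad each to length $W$ by repeating its last query. This changes no view.

Fix an algorithm on vectors of size at most $mH/16$, and order the parts of every partition by their least elements. Color a partition of $[d]$ into $a$ parts by the following finite table. For every step, stored set, auxiliary string, and sequence $v_1,\ldots,v_a$ of distinct restrictions to the available items, with values in $\{0,\gamma,\ldots,H\gamma\}$, the table records the algorithm's next stored set and auxiliary string when the coordinates in part $j$ carry $v_j$. The number of colors is bounded independently of $d$ and of the algorithm.

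Let $\Pi$ be the partition into $W$ parts given by the theorem. Encode a class $f_1,\ldots,f_W$ by giving $x_t$ the value $f_j(t)$ on all coordinates in the $j$th part of $\Pi$. At any step, grouping the coordinates by their restrictions to the available items gives a coarsening of $\Pi$. Its parts carry the entries of the view, in order. The color of this coarsening depends only on its number of parts. So the algorithm's move depends only on the step, the stored set, the auxiliary bits, and the view.

On these inputs the algorithm is thus a view algorithm. The proof of Theorem 8 gives a balanced class on which no choice of output weights is correct. ∎
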